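# Ergodic Theorems for Conditional Expectations without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Birkhoff's theorem extends Kolmogorov's strong law to stationary ergodic sequences at no cost in integrability. We prove corresponding extensions, under mixing, of two universal strong laws for conditional expectations. Let $((X_n,Y_n))$ be strictly stationary in $\mathbb R^d\times\mathbb R$ with integrable responses. Under $\beta$-mixing, the semirecursive regression estimate with a boxed kernel converges almost surely at $P_X$-almost every point, for all bandwidths $h_n\downarrow0$ with $\sum h_n^d=\infty$. Under $\alpha$-mixing, the same holds for the $k_n$-nearest neighbor estimate with $k_n$ of order $n^\gamma$, $0<\gamma<1$, provided spheres are $P_X$-null, which the usual randomization ensures. No mixing rate, density or further moment is assumed. In contrast, no estimate is $L_1$-consistent for all stationary $\beta$-mixing sequences, under any moment condition that admits unbounded responses.

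## 1 Introduction

Let $(X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$ with $\mathbf E|Y|<\infty$, let $\mu$ be the distribution of $X$, and let $m(x):=\mathbf E(Y|X=x)$. An estimate $m_n$, computed from $n$ copies of $(X,Y)$, is strongly universally pointwise consistent if

$$m_n(x)\to m(x)\quad a.s.\ \bmod\mu \tag{1}$$

for every such distribution. Here "mod $\mu$" stands for "for $\mu$-almost all $x$". For constant $X$ this is a strong law of large numbers. For independent copies, such estimates were constructed by Algoet (1999) and Algoet and Györfi (1999). Walk (2001, 2008) established the property for two classical estimates that use no truncation: the semirecursive kernel estimate of Devroye and Wagner, and the nearest neighbor estimate.

Ordinary averages converge for all integrable stationary ergodic sequences. No estimate achieves (1) in that generality, even for bounded variables (Nobel (1999)), so some restriction on the dependence is needed. The results under mixing conditions, collected and extended in Walk (2010), require only identical distributions, but they prescribe a mixing rate and mostly also more integrability.

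- For Nadaraya–Watson estimates, Walk (2010, Theorem 3) assumes $\mathbf E|Y|\log_+|Y|<\infty$, polynomial $\rho$- or $\alpha$-mixing, and bandwidths tied to the rate.
- For semirecursive estimates, a theorem of Frey (see Walk (2010, Theorem 4)) needs only $\mathbf E|Y|<\infty$, but assumes $\sum\rho_n<\infty$ and $h_n=cn^{-\gamma}$ with $0<\gamma d<1/2$.
- For nearest neighbor estimates, Irle (1997) assumes bounded $Y$, polynomial $\alpha$-mixing, and $k_n$ tied to the rate.

Recent work on nearest neighbor radii likewise assumes polynomial or geometric rates (Gao, Hou and Lin (2026)).

We show that for strictly stationary sequences neither a rate nor an additional moment is needed. The semirecursive estimate with a boxed kernel satisfies (1) under $\beta$-mixing, for the full range $h_n\downarrow0$, $\sum h_n^d=\infty$ of the independent case (Theorem 2). The nearest neighbor estimate satisfies (1) under the weaker condition of $\alpha$-mixing, if $k_n=o(n)$ grows regularly and at least polynomially and spheres are $\mu$-null (Theorem 3).

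Without a rate, the probabilities of long stretches of strongly dependent observations need not be summable, so the usual variance and exponential inequalities do not suffice. Instead we locate these stretches in the sample path. Covering arguments of Vitali type then show that a stretch can disturb the estimate only for few points $x$ and few sample sizes, in proportion to the sum of its responses.

Section 2 contains a one-sided strong law for variables with a random range of dependence, and two lemmas on mixing. Sections 3 and 4 treat the two estimates. Section 5 shows that the corresponding statements on $L_1$- and $L_2$-consistency are false for every estimate, unless $Y$ is bounded. Section 6 gives an application to recursive density estimates.

## 2 Strong laws of large numbers and mixing

In the following theorem, the variable $f_t$ may depend in any way on its predecessors back to a random index $l_t$. Only the sum $d_t$ over this range has to be controlled. For independent variables one can take $l_t=t$.

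**Theorem 1.** *Let $(\mathscr G_t)_{t\ge0}$ be a filtration. For $t\ge1$ let $f_t\in[0,\infty)$ and $l_t\in\{0,\dots,t\}$ be $\mathscr G_t$-measurable, and let $r_t$ be constants with*

$$\mathbf E\{f_t1_{\{l_t>s\}}\mid\mathscr G_s\}\le r_t\qquad(0\le s<t). \tag{2}$$

*Let $0<b_n\uparrow\infty$ be constants with $\sum_{t\le n}r_t=O(b_n)$. Set*

$$d_t:=\sum_{s=\max\{l_t,1\}}^tf_s,\qquad D_i:=\max\{d_t;\ b_t\le2^i\},$$

*where $\max\emptyset:=0$. If $\sum_{i\ge1}4^{-i}D_i^2<\infty$ a.s., then*

$$\limsup_{n\to\infty}\frac1{b_n}\sum_{t=1}^n(f_t-r_t)\le0\quad a.s.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and set $z_t:=e^{-\varepsilon}f_t-(1+\varepsilon)r_t$. It suffices to show $\limsup b_n^{-1}\sum_{t\le n}z_t\le0$ a.s.

*First step.* For an integer $\tau\ge1$ and $u,y>0$, let $E(\tau,u,y)$ be the event that some $n>\tau$ satisfies

$$\max_{\tau<t\le n}d_t\le u,\qquad\sum_{t=\tau+1}^nz_t>y+u.$$

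We show

$$P(E(\tau,u,y)\mid\mathscr G_\tau)\le\frac2\varepsilon e^{-\varepsilon y/u}. \tag{3}$$

Let $\theta:=\varepsilon/u$. Define a delayed version of the usual product process by

$$M_s:=0\ \ (s<\tau),\qquad M_\tau:=1,\qquad M_t:=M_{t-1}+\theta f_tM_{l_t-1}\ \ (t>\tau).$$

Its increments $W_t:=M_t-M_{t-1}$ are nonnegative and adapted, and $M_{l_t-1}=\sum_{s=\tau}^{t-1}W_s1_{\{l_t>s\}}$. Thus (2) gives

$$\mathbf E(W_t|\mathscr G_\tau)\le\theta r_t\,\mathbf E(M_{t-1}|\mathscr G_\tau)\qquad(t>\tau).$$

With $a_t:=\theta\sum_{s=\tau+1}^tr_s$ it follows that $\mathbf E(M_t|\mathscr G_\tau)\le e^{a_t}$. The variable $U:=\sum_{t\ge\tau}W_te^{-(1+\varepsilon)a_t}$ therefore satisfies

$$\mathbf E(U|\mathscr G_\tau)\le1+\sum_{t>\tau}(a_t-a_{t-1})e^{-\varepsilon a_t}\le\frac2\varepsilon,$$

and $M_n\le Ue^{(1+\varepsilon)a_n}$ for all $n\ge\tau$.

Now let $n$ be as in the definition of $E(\tau,u,y)$, and let $\tau<t\le n$. We have $M_s\le M_{s-1}e^{\theta f_s}$ for $s>\tau$. If $l_t>\tau$, this gives $M_{l_t-1}\ge M_{t-1}e^{-\theta(d_t-f_t)}$. Since $\log(1+v)\ge ve^{-v}$ for $v\ge0$,

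$$\log\frac{M_t}{M_{t-1}}\ge\log\left(1+\theta f_te^{-\theta(d_t-f_t)}\right)\ge\theta f_te^{-\theta d_t}\ge\theta e^{-\varepsilon}f_t .$$

The terms $f_t$ with $l_t\le\tau$ have sum at most $u$, because all of them occur in $d_{t^*}$ for the last such index $t^*$. Hence $\log U\ge\theta(\sum_{t=\tau+1}^nz_t-u)>\theta y$. Markov's inequality yields (3).

*Second step.* For $i\ge1$ and $j\ge0$ let $\tau_{ij}$ be the first $t$ with $b_t\le2^i$ and $d_t>2^{i-j-1}$, or $\infty$ if there is none. Set

$$E_{ij}:=\{\tau_{ij}<\infty\}\cap E(\tau_{ij},2^{i-j},2^{i-j/2}).$$

The adapted process $Q_t:=\sum_i4^{-i}\max\{d_s^2;\ s\le t,\ b_s\le2^i\}$ increases to an a.s. finite limit $Q_\infty$. Fix $c>0$. For each $j$, at most $4^{j+1}c$ indices $i$ satisfy $\tau_{ij}<\infty$ and $Q_{\tau_{ij}}\le c$, because each contributes more than $4^{-j-1}$ to $Q_t$ from time $\tau_{ij}$ on. Conditioning at $\tau_{ij}$ and using (3), we obtain

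$$\sum_{i,j}P(E_{ij},\ Q_\infty\le c)\le\frac{2c}\varepsilon\sum_j4^{j+1}\exp(-\varepsilon2^{j/2})<\infty .$$

So a.s. only finitely many $E_{ij}$ occur. Also, for fixed $j_0$, a.s. $D_i\le2^{i-j_0}$ for large $i$.

Let $n$ be large and choose $i$ with $2^{i-1}<b_n\le2^i$. The indices $t\le n$ with $d_t^*:=\max_{s\le t}d_s>0$ split into the intervals

$$\{t\le n;\ 2^{i-j-1}<d_t^*\le2^{i-j}\},\qquad j\ge j_0 .$$

If the $j$-th interval is nonempty, it starts at $\tau_{ij}$. As $E_{ij}$ does not occur, the sum of $z_t$ over it is at most $2\cdot2^{i-j}+2^{i-j/2}$. If $d_t^*=0$, then $z_t\le0$. Thus $\sum_{t\le n}z_t\le6b_n\sum_{j\ge j_0}2^{-j/2}$, and $j_0$ is arbitrary. □

From now on $(Z_t)_{t\in\mathbb Z}$ is a strictly stationary sequence of random vectors, realized on sequence space with shift $T$. A one-sided stationary sequence can always be extended to such a sequence. Let $\mathscr F_s^t:=\sigma(Z_s,\dots,Z_t)$ and $\mathscr F_t:=\mathscr F_{-\infty}^t$. The mixing coefficients are

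$$\alpha_n:=\sup_{A\in\mathscr F_0,\,A'\in\mathscr F_n^\infty}|P(A\cap A')-P(A)P(A')|,\qquad \beta_n:=\mathbf E\sup_{A\in\mathscr F_n^\infty}|P(A|\mathscr F_0)-P(A)|,$$

with regular conditional probabilities. The sequence is $\alpha$-mixing if $\alpha_n\to0$ and $\beta$-mixing if $\beta_n\to0$. Both $\beta$-mixing and $\rho$-mixing imply $\alpha$-mixing, which implies ergodicity (see Bradley (2005)).

The first lemma supplies the ranges needed in Theorem 1.

**Lemma 1.** *Let $(Z_t)$ be ergodic, $0<\eta<1$ and $\beta_1<\eta^2/2$. Then there are $\mathscr F_t$-measurable indices $l_t\le t$ and a shift-equivariant random partition of $\mathbb Z$ into finite intervals with the following properties. Each $\{l_t,\dots,t\}$ lies in one interval of the partition, and for measurable $\varphi\ge0$ and $s<t$,*

$$\mathbf E\{\varphi(Z_t)1_{\{l_t>s\}}\mid\mathscr F_s\}\le(1-\eta)^{-2}\,\mathbf E\varphi(Z_0).$$

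*Proof.* For $c<t$ consider the law of $(Z_{c+1},\dots,Z_t)$ and its conditional law given $\mathscr F_c$. Let $L_{c,t}$ be the density of the absolutely continuous part of the former with respect to the latter, evaluated at the observations. Choose jointly measurable versions for $c=0$ and shift them. Then

$$\mathbf E\{\varphi(Z_t)1_{\{L_{c,t}\ge1-\eta\}}\mid\mathscr F_c\}\le(1-\eta)^{-1}\mathbf E\varphi(Z_0). \tag{4}$$

The likelihood ratios $(L_{c,t})_{t>c}$ form a supermartingale. So $(1-L_{c,t})_+$ is a submartingale. Its expectation is the mean variation distance of the two laws, which is at most $\beta_1$. Call $c$ *defective* if $L_{c,t}<1-\eta$ for some $t>c$. By Doob's inequality this has probability at most $\beta_1/\eta$.

Call $c$ a *break* if, in every finite interval containing $c$, the proportion of defective indices is at most $\eta$. The maximal ergodic theorem, applied in both time directions, shows that $c$ fails to be a break with probability at most $2\beta_1/\eta^2<1$. By ergodicity the breaks are a.s. unbounded in both directions. Our partition consists of the intervals $(c,c']$ between consecutive breaks.

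Let $l_t$ be the least $s<t$ such that $L_{c,t}<1-\eta$ for more than $\eta(t-s)$ indices $c\in[s,t)$. Set $l_t:=t$ if there is no such $s$. An interval $[s,t)$ of this kind contains no break, which gives the assertion on the partition. Finally,

$$1_{\{l_t>s\}}\le\frac1{(1-\eta)(t-s)}\sum_{c=s}^{t-1}1_{\{L_{c,t}\ge1-\eta\}},$$

and (4) gives the inequality. □

The second lemma is a finite-window form of the fact, due to Bradley (1990), that $\alpha$-mixing means "$\rho$-mixing except on small sets". We derive it from Grothendieck's theorem, which also underlies the covariance inequality of Dehling and Philipp (1982).

**Lemma 2.** *Let $g\in\mathbb N$ and $\delta\in(0,1)$. There are decreasing sequences of events $A_n\in\mathscr F_{-n}^0$ $(n\ge0)$ and $A_n'\in\mathscr F_g^n$ $(n\ge g)$, all of probability at least $1-\delta$, such that for $f\in L_2(\mathscr F_{-n}^0)$ and $f'\in L_2(\mathscr F_g^{n'})$,*

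$$\mathbf E\{|ff'|1_{A_n\cap A'_{n'}}\}\le\mathbf E|f|\,\mathbf E|f'|+\frac{8\alpha_g}\delta\|f\|_2\|f'\|_2 .$$

*Proof.* Grothendieck's theorem (Pisier (2012), Theorem 2.1) states the following. For a bounded bilinear form $\Phi$ on a product of two real $C(S)$ spaces, in particular of two $L_\infty$ spaces, there are positive functionals $\chi,\chi'$ with $\chi(1)=\chi'(1)=1$ and

$$|\Phi(f,f')|\le2\|\Phi\|\,\chi(f^2)^{1/2}\chi'(f'^2)^{1/2}.$$

We apply it to the covariance on $L_\infty(\mathscr F_0)\times L_\infty(\mathscr F_g^\infty)$, whose norm is at most $4\alpha_g$.

Let $A_{-1}$ be the whole space. Obtain $A_n$ from $A_{n-1}$ by removing a maximal disjoint family of events $E\in\mathscr F_{-n}^0$ with $E\subset A_{n-1}$ and $\chi(1_E)>P(E)/\delta$. Such events have positive probability, so the family is countable. All removed events are disjoint, so their total probability is at most $\delta$.

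By maximality, $\chi(f^2)\le\mathbf Ef^2/\delta$ for bounded $\mathscr F_{-n}^0$-measurable $f$ vanishing off $A_n$. Construct $A_n'$ in the same way. The assertion follows by applying the covariance bound to truncations of $|f|1_{A_n}$ and $|f'|1_{A'_{n'}}$. □

## 3 Pointwise consistent semirecursive kernel estimates

Let $Z_t=(X_t,Y_t)$ be distributed like $(X,Y)$, and let $B(x,h)$ denote the closed Euclidean ball. A measurable kernel $K$ is *boxed* if $c_11_{B(0,R)}\le K\le c_21_{B(0,R)}$ for some $c_1,c_2,R\in(0,\infty)$. The semirecursive estimate is

$$m_n(x):=\frac{\sum_{t=1}^nY_tK\left(\frac{x-X_t}{h_t}\right)}{\sum_{t=1}^nK\left(\frac{x-X_t}{h_t}\right)},\qquad 0/0:=0 .$$

**Theorem 2.** *Let $((X_t,Y_t))$ be strictly stationary and $\beta$-mixing with $\mathbf E|Y|<\infty$. Let $K$ be boxed, $h_n\downarrow0$ and $\sum h_n^d=\infty$. Then*

$$m_n(x)\to m(x)\quad a.s.\ \bmod\mu .$$

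The proof also gives a strong Borel–Cantelli lemma for balls around almost every center.

**Corollary 1.** *Let $(X_t)$ be strictly stationary and $\beta$-mixing, and let $h_n\downarrow0$. For $\mu$-almost every $x$ with $\sum_t\mu(B(x,h_t))=\infty$,*

$$\frac{\#\{t\le n;\ X_t\in B(x,h_t)\}}{\sum_{t\le n}\mu(B(x,h_t))}\to1\quad a.s.$$

*Remark 1.* a) The expected number of observations used at $x$ may grow arbitrarily slowly. The condition $\sum h_n^d=\infty$ is necessary: otherwise, for uniformly distributed $X$, only finitely many observations ever enter the estimate at $x$.

b) Stationarity cannot be weakened to identical distribution, even for constant $X$. Take independent blocks $[2^j,2^{j+1})$ of fair signs $Y_t$, which are all equal with probability $1/j$ and independent otherwise. This sequence is $\beta$-mixing, but its means do not tend to $0$.

c) Theorem 2 does not contain Frey's theorem, because $\rho$-mixing does not imply $\beta$-mixing. We make no claim about the semirecursive estimate under $\alpha$-mixing.

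We use three standard facts on differentiation of measures; see Mattila (1995), Chapter 2, and, for part b), Devroye (1981).

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathbb R^d$.*

*a) For $\mu$-integrable $\varphi$, $\int_{B(x,h)}|\varphi-\varphi(x)|\,d\mu=o(\mu(B(x,h)))$ as $h\to0$, mod $\mu$.*

*b) $\liminf_{h\to0}\mu(B(x,h))/h^d>0$ mod $\mu$.*

*c) There is a constant $c_d$ such that for every finite measure $\zeta$ and every $\lambda>0$,*

$$\mu\Big\{x;\ \sup_{h>0}\frac{\zeta(B(x,h))}{\mu(B(x,h))}>\lambda\Big\}\le\frac{c_d}\lambda\zeta(\mathbb R^d).$$

Fix a partition of $\mathbb R^d$ into $\Gamma$ Borel cones of angular diameter at most $\pi/3$, with the origin assigned to one of them. For each of these cones $C$,

$$\|y-z\|\le\max\{\|y\|,\|z\|\}\qquad(y,z\in C). \tag{5}$$

Set $p_t(x):=\mu(B(x,h_t))$ and $b_n(x):=1+\sum_{t\le n}p_t(x)$. The next covering lemma takes the place of truncation.

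**Lemma 4.** *If $(h_t)$ is nonincreasing, then for every finite measure $\xi$ on $\mathbb R^d$,*

$$\sum_{t=1}^\infty\int\min\Big\{1,\frac{\xi(B(x,h_t))^2}{b_t(x)^2}\Big\}\mu(dx)\le2\Gamma^2\xi(\mathbb R^d).$$

*Proof.* Fix a cone $C$. Set $S_t(x):=B(x,h_t)\cap(x-C)$ and $E_t:=\{x;\ \xi(S_t(x))>b_t(x)\}$. For $t=N,N-1,\dots,1$, select pairs $(t,x)$ with $x\in E_t$ for as long as one can be found whose sector $S_t(x)$ is disjoint from those already selected. The procedure ends, because each selected sector has $\xi$-measure greater than $1$.

If $t\le N$ and $x\in E_t$, then $S_t(x)$ meets a selected sector $S_{t'}(x')$ with $t'\ge t$, say in $z$. Both $x-z$ and $x'-z$ lie in $C$, so $\|x-x'\|\le h_t$ by (5). Summing over the selected pairs,

$$\sum_{t\le N}\mu(E_t)\le\sum_{(t',x')}\sum_{t\le t'}p_t(x')\le\sum_{(t',x')}\xi(S_{t'}(x'))\le\xi(\mathbb R^d).$$

Apply this to $\Gamma\xi/\lambda$ and add over the cones. We get

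$$\sum_t\mu\{x;\ \xi(B(x,h_t))>\lambda b_t(x)\}\le\Gamma^2\xi(\mathbb R^d)/\lambda .$$

Integration against $2\lambda\,d\lambda$ over $(0,1)$ completes the proof. □

*Proof (of Theorem 2 and Corollary 1).* We may assume $R=1$ and $Y\ge0$. Set $f_t:=Y_tK((x-X_t)/h_t)$. By Lemma 3a,

$$\mathbf Ef_t=m(x)\,\mathbf EK\Big(\frac{x-X}{h_t}\Big)+o(p_t(x))\quad\bmod\mu, \tag{6}$$

and in particular $\sum_{t\le n}\mathbf Ef_t=O(b_n(x))$. We shall prove that for $\mu$-almost every $x$ with $b_n(x)\to\infty$,

$$\frac1{b_n(x)}\sum_{t=1}^n(f_t-\mathbf Ef_t)\to0\quad a.s. \tag{7}$$

For $Y=1$ and $K=1_{B(0,1)}$ this is Corollary 1. If $\sum h_n^d=\infty$, then $b_n(x)\to\infty$ mod $\mu$ by Lemma 3b. Since $\mathbf EK((x-X)/h_t)\ge c_1p_t(x)$, relations (6) and (7), used for $Y$ and for $1$, then give Theorem 2.

*First step: the upper bound in (7).* Fix $\eta\in(0,1)$ and choose $g$ with $\beta_g<\eta^2/2$. Fix $a\in\{1,\dots,g\}$, and let a prime denote passage to the indices $a+(t-1)g$. Thus $Z'_t:=Z_{a+(t-1)g}$, and likewise for $h'_t$, $b'_t$ and $f'_t$. The sequence $(Z'_t)$ is $\beta$-mixing, and Lemma 1 applies to it.

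If an interval $J$ of the resulting partition starts at $s$, set $\xi_s:=\sum_{t\in J}Y'_t\delta_{X'_t}$. Otherwise set $\xi_s:=0$. These random measures are identically distributed, and by stationarity

$$\mathbf E\xi_0(\mathbb R^d)=\sum_{j\ge0}\mathbf E\{Y'_01_{\{\text{the interval containing }0\text{ starts at }-j\}}\}=\mathbf EY .$$

Apply Lemma 4 to $\xi_0$ and take expectations. In the term belonging to $h_s'$ we may then replace $\xi_0$ by $\xi_s$. This yields

$$\sum_{s\ge1}\frac{\xi_s(B(x,h'_s))^2}{b'_s(x)^2}<\infty\quad a.s.\ \bmod\mu. \tag{8}$$

We use Theorem 1 with $f'_t$, $\max\{l_t,0\}$, $b'_t(x)$ and $r_t:=(1-\eta)^{-2}\mathbf Ef'_t$. Condition (2) holds by Lemma 1. If the interval containing $t$ starts at $s\ge1$, then $d_t\le c_2\xi_s(B(x,h'_s))$, because the bandwidths are nonincreasing. This covers all but finitely many $t$. Hence, with a finite random variable $V$,

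$$D_i^2\le V+c_2^2\sum_{s\ge1:\ b'_s(x)\le2^i}\xi_s(B(x,h'_s))^2 ,$$

and (8) gives $\sum4^{-i}D_i^2<\infty$. Adding the conclusions of Theorem 1 for $a=1,\dots,g$, we obtain

$$\limsup\frac1{b_n(x)}\sum_{t\le n}\big(f_t-(1-\eta)^{-2}\mathbf Ef_t\big)\le0\quad a.s.$$

Now let $\eta\downarrow0$ along a sequence.

*Second step: the lower bound in (7).* Here we center at conditional expectations, as is customary for recursive estimates (compare Györfi and Masry (1990)). Fix $L,g\in\mathbb N$ and set

$$f_t^L:=\min\{Y_t,L\}K\Big(\frac{x-X_t}{h_t}\Big),\qquad e_t:=\mathbf E(f_t^L|\mathscr F_{t-g}).$$

On each residue class mod $g$, the $f_t^L-e_t$ are martingale differences with conditional variance at most $c_2Le_t$. By the strong law for square integrable martingales, for every $\varepsilon\in(0,1)$,

$$\sum_{t\le n}f_t\ge\sum_{t\le n}f_t^L\ge(1-\varepsilon)\sum_{t\le n}e_t-O(1)\quad a.s. \tag{9}$$

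Let $\zeta_t$ be the $X$-marginal of the positive part of the signed measure $P(Z_t\in\cdot)-P(Z_t\in\cdot\,|\mathscr F_{t-g})$. Then $\zeta_t\le\mu$ and $\mathbf E\zeta_t(\mathbb R^d)\le\beta_g$. Set

$$\psi_t(x):=\sup_{h>0}\frac{\zeta_t(B(x,h))}{\mu(B(x,h))}\in[0,1],\qquad \Delta_L(x):=\mathbf E\{(Y-L)_+|X=x\}.$$

By Lemma 3a, mod $\mu$,

$$e_t\ge\mathbf Ef_t^L-c_2L\zeta_t(B(x,h_t))\ge\mathbf Ef_t-c_2p_t(x)\big(L\psi_t(x)+\Delta_L(x)+o(1)\big).$$

For fixed $x$ the sequence $(\psi_t(x))$ is stationary and ergodic. The weights $p_t(x)$ are nonincreasing with divergent sum. So Birkhoff's theorem and partial summation give $b_n(x)^{-1}\sum_{t\le n}p_t(x)\psi_t(x)\to\mathbf E\psi_0(x)$ a.s. Together with (9),

$$\liminf\frac1{b_n(x)}\sum_{t\le n}(f_t-\mathbf Ef_t)\ge-c_2\big(L\,\mathbf E\psi_0(x)+\Delta_L(x)\big)\quad a.s.$$

By Lemma 3c, $\int\mathbf E\psi_0\,d\mu\le\lambda+c_d\beta_g/\lambda$ for all $\lambda>0$. Thus the infimum of $\mathbf E\psi_0(x)$ over $g$ is $0$ mod $\mu$. Finally $\Delta_L(x)\to0$ mod $\mu$ as $L\to\infty$. This proves (7). □

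## 4 Pointwise consistent nearest neighbor estimates

In this section $m_n(x)$ is the mean of the responses belonging to the $k_n$ points among $X_1,\dots,X_n$ nearest to $x$, with ties resolved in any way. We assume

$$\mu\{z;\ \|z-x\|=r\}=0\qquad(x\in\mathbb R^d,\ r\ge0). \tag{10}$$

**Theorem 3.** *Let $((X_t,Y_t))$ be strictly stationary and $\alpha$-mixing, with $\mathbf E|Y|<\infty$ and (10). Let $\kappa_n>0$ be such that $\kappa_n/n\downarrow0$ and $\kappa_n/n^\gamma$ is nondecreasing for some $\gamma>0$. If $k_n/\kappa_n$ stays in a compact subset of $(0,\infty)$, then*

$$m_n(x)\to m(x)\quad a.s.\ \bmod\mu .$$

*Remark 2.* a) The theorem covers $k_n\sim cn^\gamma$ for all $c>0$ and $0<\gamma<1$. Within the stated bounds, $k_n$ may depend on the data.

b) Condition (10) can be enforced for any $\mu$ by appending independent uniform coordinates to the $X_t$ and to the query point, as in Walk (2010, Remark 5). This preserves stationarity, $\alpha$-mixing and the regression function.

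c) Theorems 2 and 3 apply to functions of an aperiodic positive Harris recurrent Markov chain with any initial distribution, where $\mu$ and $m$ refer to the invariant law. Indeed, the stationary chain is $\beta$-mixing, and all initial distributions give the same probabilities to tail events such as (7) and (12) below.

For $0<p<1$ the set $U_p(x):=\{z;\ \mu(B(x,\|z-x\|))\le p\}$ is a closed ball with center $x$ and measure $p$. One has

$$\mu\{x;\ z\in U_p(x)\}\le\Gamma p\qquad(z\in\mathbb R^d); \tag{11}$$

see Devroye and Györfi (1985) and also Györfi, Pestov, Walk and Weiss (2026). In fact, suppose $x\in z+C$ and $z\in U_p(x)$. By (5), $U_p(x)$ contains all points of $z+C$ within distance $\|x-z\|$ of $z$. So in each cone these $x$ form a set of measure at most $p$.

The main task is to prove, for $Y\ge0$,

$$L_n(\kappa,x):=\frac1{\kappa_n}\sum_{t=1}^nY_t1_{\{X_t\in U_{\kappa_n/n}(x)\}}\to m(x)\quad a.s.\ \bmod\mu. \tag{12}$$

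We first organize the time axis as a tree. Choose an integer $q$ with $q^\gamma\ge800$, and set $\lambda:=1/(8q)$ and $\delta:=\lambda/8$. Choose $g$ with $\alpha_g\le\delta/(16q)$. After multiplying $Y$ by a constant, we may assume $\mathbf EY\le\lambda/2$.

Take the events of Lemma 2, with $A'_n$ the whole space for $n<g$. For an integer interval $I=[s,s']$ and $t\in I$, set $H_t(I):=0$ if $T^t\omega\in A_{t-s}\cap A'_{s'-t}$, and $H_t(I):=1$ otherwise. This variable increases with $I$ and is measurable with respect to $\mathscr F_I:=\mathscr F_s^{s'}$. The sequence $H_t:=\sup_IH_t(I)$ is stationary with mean at most $2\delta$. Define

$$w(I):=\frac1{|I|}\sum_{t\in I}(H_t(I)+Y_t).$$

We call $I$ *calm* if $w(I)\le\lambda$, *tame* if $w(I)<2\lambda$, and *wild* if $w(I)\ge2\lambda$.

Let $G_\ell$ be the event that the mean of $H_t+Y_t$ is at most $\lambda$ over every interval of length at least $\ell$ containing $0$. Since $\mathbf E(H_0+Y_0)<\lambda$, Birkhoff's theorem gives $P(G_\ell)\uparrow1$. Fix $\ell\ge2g$ with $P(G_\ell)\ge1/2$ and $\kappa_\ell<\ell$. For $j\ge0$ set

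$$n_j:=\ell q^j,\qquad p_j:=\kappa_{n_j}/n_j,\qquad u_j:=\kappa_{n_j}/p_0 .$$

Then $p_j\downarrow0$, $u_0=\ell$, and $800\le u_j/u_{j-1}\le q$. The *blocks of level $j$* are the intervals $((i-1)n_j,in_j]$, $i\in\mathbb N$. A block $I$ of level $j\ge1$ consists of $q$ consecutive *children* $I_1,\dots,I_q$ of level $j-1$.

**Lemma 5.** *If $f_a\in L_2(\mathscr F_{I_a})$, $\mathbf Ef_a=0$ and $\|f_a\|_2\le\sigma$ for $a=1,\dots,q$, then*

$$\mathbf E\Big\{\Big(\sum_af_a\Big)^21_{\{I\text{ tame}\}}\Big\}\le22q\sigma^2 .$$

*Proof.* Write $f_a=f_a'+f_a''$ with $f_a':=f_a1_{\{|f_a|\le\sqrt q\sigma\}}$. Then $|\mathbf Ef_a'|\le\mathbf E|f_a''|\le\sigma/\sqrt q$. For $b\ge a+2$,

$$|\mathbf Ef_a'f_b'|\le4\alpha_gq\sigma^2+\sigma^2/q\le2\sigma^2/q .$$

If $I$ is tame, fewer than $n_{j-1}/4$ indices have $H_t(I)=1$. So $H_t(I)=0$ for at least half of the first $\lceil n_{j-1}/2\rceil$ indices $t$ of $I_{a+1}$. Each of these first indices lies to the right of $I_a$ and at least $g$ steps to the left of $I_b$. Averaging Lemma 2 over them gives

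$$\mathbf E\{|f_a''f_b''|1_{\{I\text{ tame}\}}\}\le2\Big(\frac{\sigma^2}q+\frac{\sigma^2}{2q}\Big)=\frac{3\sigma^2}q .$$

There are at most $3q$ pairs with $|a-b|\le1$, each contributing at most $\sigma^2$ to either square. The total is at most $2(5q+6q)\sigma^2$. □

In wild blocks we suspend the observations. Set $e_{-1}(t):=1$. For $j\ge0$ set $e_j(t):=1$ if the level $j$ block containing $t$ is calm, $e_j(t):=0$ if it is wild, and $e_j(t):=e_{j-1}(t)$ otherwise. We call $t$ *active* at level $j$ if $e_j(t)=1$. For a block $I$ of level $j\ge1$ let

$$R(I):=\{t\in I;\ e_{j-1}(t)=0,\ e_j(t)=1\},\qquad\eta_j:=\frac1{n_j}\mathbf E\sum_{t\in R(I)}(1+Y_t).$$

The use of two thresholds makes these reactivations summable.

**Lemma 6.** *For every block $I^*$, $\sum_{I\subset I^*}\sum_{t\in R(I)}(1+Y_t)\le2|I^*|$. Consequently $\sum_j\eta_j\le2$.*

*Proof.* Take the maximal calm subblocks of $I^*$, and within them the maximal wild subblocks. These wild blocks form generation $1$. Repeating both steps inside generation $i$ gives generation $i+1$.

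Disjoint wild subblocks fill at most half of a calm block, because $H_t(\cdot)$ is increasing. So generation $i$ has total length at most $2^{-i}|I^*|$. Each of its blocks $J$ has a tame parent, whence $\sum_{t\in J}Y_t\le2\lambda q|J|\le|J|$. An index reactivated at least $i$ times within $I^*$ lies in a block of generation $i$. Summation over $i$ gives the first assertion, and stationarity gives the second. □

Next we distribute the responses over the tree, by the recursion known in combinatorics as parking (see Lackner and Panholzer (2016)). For a Borel set $S$ let $y_t:=Y_t1_S(X_t)$. To each block $I$ we assign a retained amount $F(I)$, an overflow $\Lambda(I)$ and a total $V(I)$. All three are $0$ if $I$ is wild. If $I$ is tame and of level $j$, its *inflow* is

$$\sum_{t\in I}y_t\quad(j=0),\qquad\sum_a\Lambda(I_a)+\sum_{t\in R(I)}y_t\quad(j\ge1),$$

and we set

$$F(I):=\min\{\text{inflow},u_j\},\qquad\Lambda(I):=\text{inflow}-F(I),\qquad V(I):=F(I)+\sum_aV(I_a).$$

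At level $0$ the last sum is empty, and there is no overflow because $2\lambda\ell<u_0$. All these variables are $\mathscr F_I$-measurable, and induction shows

$$V(I)+\Lambda(I)=\sum_{t\in I}e_j(t)y_t. \tag{13}$$

Fix a cone $C$ and set $S_k(x):=U_{p_k}(x)\cap(x-C)$. For $j\le k$ and a block $I$ of level $j$, define

$$\pi(j,k):=\frac{u_j}{n_jp_k}\int P\big(\Lambda(I)>0\text{ for }S=S_k(x)\big)\,\mu(dx).$$

**Lemma 7.** *For every integer $r\ge0$, $\sum_{j\ge0}\pi(j,j+r)\le3(\Gamma+1)$.*

*Proof.* If $S_k(x)$ meets $S_k(x')$, then (5) gives $x\in U_{p_k}(x')$ or $x'\in U_{p_k}(x)$. So, by (11), for fixed $x'$ all such $x$ lie in a set of measure at most $(\Gamma+1)p_k$.

Fix a sample path and a block $I^*$ of level $N$. A *life* is an index $t\in I^*$ together with a maximal run of levels in $\{0,\dots,N\}$ at which $t$ is active. Its weight is $Y_t$. It *occupies* the blocks containing $t$ whose levels belong to the run. By Lemma 6, the total weight $W$ of all lives is at most $\sum_{t\in I^*}Y_t+2n_N$. Thus $\mathbf EW\le3n_N$.

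Let $E$ be a set of lives occupying a block $I$. Its *cost* is the sum of $u_{\mathrm{level}(J)}$ over all blocks $J\subset I$, including $I$, that are occupied by some member of $E$. We claim: if $\Lambda(I)>0$, there is such a set $E$, with all its points $X_t$ in $S$, for which

$$\text{weight}(E)=\text{cost}(E)+\Lambda(I).$$

To see this by induction, unite the sets belonging to the overflowing children with the lives that start at $I$ and have $X_t\in S$. The former lives continue to $I$, since $I$ is tame. The latter occupy no smaller block. So the cost is the sum of the children's costs plus $u_j$, where $j$ is the level of $I$. The weight is the sum of the children's costs plus the inflow. This proves the claim.

For $j=N,\dots,0$, consider the pairs $(I,x)$ such that $I\subset I^*$ has level $j$ and overflows for $S_{j+r}(x)$. Select their sets $E$ for as long as one can be found that is disjoint from those already selected. Then the set of any such pair $(I,x)$ shares a life with a selected set $E'$, belonging to a pair $(I',x')$ of level $j'\ge j$. The block $I$ is therefore counted in the cost of $E'$, and $S_{j+r}(x)$ meets $S_{j'+r}(x')\subset S_{j+r}(x')$. It follows that

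$$\sum_{j\le N}\ \sum_{I\subset I^*\text{ of level }j}\frac{u_j}{p_{j+r}}\,\mu\{x;\ I\text{ overflows for }S_{j+r}(x)\}\le(\Gamma+1)\sum_{E'}\text{cost}(E')\le(\Gamma+1)W .$$

Take expectations, divide by $n_N$, and let $N\to\infty$. □

*Proof (of Theorem 3).* We may assume $Y\ge0$ and use the preceding construction. Set $\nu(S):=\mathbf E\{Y1_S(X)\}$ and $\nu_\ell(S):=\mathbf E\{Y_01_S(X_0)1_{G_\ell}\}$.

*First step: a variance recursion.* Fix $S$. For a block $I$ of level $j$ let

$$N(I):=\sum_{t\in I}e_j(t),\qquad\theta_j:=\frac{\mathbf EV(I)}{\mathbf EN(I)},\qquad D(I):=V(I)-\theta_jN(I),\qquad\sigma_j^2:=\mathbf ED(I)^2 .$$

If $T^t\omega\in G_\ell$, all blocks containing $t$ are calm. In that case $t$ is always active, and $y_t$ is retained at level $0$ and counted in $V(I)$. With (13) this gives

$$\mathbf EN(I)\ge n_jP(G_\ell)\ge\frac{n_j}2,\qquad\nu_\ell(S)\le\theta_j\le\frac{\nu(S)}{P(G_\ell)}\le2\nu(S). \tag{14}$$

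For any real $\theta$ and $W:=V(I)-\theta N(I)$ we have $D(I)=W-N(I)\,\mathbf EW/\mathbf EN(I)$. Since $\|N(I)\|_2\le\sqrt2\,\mathbf EN(I)$, it follows that $\sigma_j^2\le6\,\mathbf EW^2$.

For $j=0$ the choice $\theta=0$ gives $\sigma_0^2\le6u_0n_0\nu(S)$. For $j\ge1$ the choice $\theta=\theta_{j-1}$ gives

$$W=1_{\{I\text{ tame}\}}\sum_aD(I_a)+F(I)-\theta_{j-1}|R(I)| .$$

The $D(I_a)$ are centered, so Lemma 5 yields

$$\sigma_j^2\le18\big(22q\sigma_{j-1}^2+u_j\mathbf EF(I)+4\nu(S)^2n_j^2\eta_j\big). \tag{15}$$

Moreover, by the definition of the inflow,

$$F(I)\le u_j\sum_a1_{\{\Lambda(I_a)>0\}}+\sum_{t\in R(I)}y_t. \tag{16}$$

*Second step: summation.* Let $\mathscr X_M:=\{x;\ \nu(U_{p_k}(x))\le Mp_k\text{ for all }k\}$. By Lemma 3a these sets exhaust $\mathbb R^d$ mod $\mu$ as $M\to\infty$. For $j\le k$, with $\sigma_j$ taken for $S=S_k(x)$, set

$$v(j,k):=\frac1{n_ju_jp_k}\int_{\mathscr X_M}\sigma_j^2\,\mu(dx).$$

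Then $v(0,k)\le6M$. Insert (16) into (15) and integrate, using (11) for the sum over $R(I)$. Because $800\le u_j/u_{j-1}\le q$ and $n_jp_k\le u_j$, we get

$$v(j,k)\le\tfrac12v(j-1,k)+c\big(\pi(j-1,k)+\eta_j\big)\qquad(1\le j\le k),$$

where $c$ depends only on $q$, $\Gamma$ and $M$. Iteration gives

$$v(k,k)\le6M2^{-k}+c\sum_{r=0}^{k-1}2^{-r}\big(\pi(k-r-1,k)+\eta_{k-r}\big).$$

By Lemmas 6 and 7, $\sum_kv(k,k)<\infty$.

Now let $I=(0,n_k]$ and $S=S_k(x)$, and let $k\to\infty$. The following hold a.s. mod $\mu$.

- $D(I)=o(\kappa_{n_k})$, since $n_ku_kp_k=\kappa_{n_k}^2/p_0$.
- Eventually $\Lambda(I)=0$, by Lemma 7 with $r=0$ and the Borel–Cantelli lemma, since $u_k/(n_kp_k)=1/p_0$.
- Eventually $I$ is calm, by Birkhoff's theorem, so that all its indices are active.

Thus (13) gives $\sum_{t\le n_k}y_t=n_k\theta_k+o(\kappa_{n_k})$. Add over the cones, and use (14) and Lemma 3a. With $m^{(\ell)}:=d\nu_\ell/d\mu$ we obtain

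$$m^{(\ell)}(x)\le\liminf_kL_{\ell q^k}(\kappa,x)\le\limsup_kL_{\ell q^k}(\kappa,x)\le\frac{m(x)}{P(G_\ell)}\quad a.s.\ \bmod\mu. \tag{17}$$

Both outer terms tend monotonically to $m(x)$ mod $\mu$ as $\ell\to\infty$. Relation (17) holds equally for $c\kappa$, with $c>0$ fixed and $\ell$ large.

*Third step: all sample sizes.* We use the monotonicity argument of Etemadi (1981). Let $\ell_0$ be large and $c:=1+1/\ell_0$. Every large $n$ lies between $n':=\ell q^k$ and $n'':=(\ell+1)q^k$ for some $k$ and some $\ell\in[\ell_0,q\ell_0)$. As $\kappa_n$ is nondecreasing and $\kappa_n/n$ is nonincreasing,

$$c^{-2}L_{n'}(\kappa/c,x)\le L_n(\kappa,x)\le c^2L_{n''}(c\kappa,x).$$

Applying (17) and letting $\ell_0\to\infty$ proves (12).

Finally, use (12) for $Y$ and for $1$, and for all positive rational multiples of $\kappa$. Along a subsequence on which $k_n/\kappa_n\to c\in(0,\infty)$, take rationals $0<c^-<c<c^+$. Eventually the ball $U_{c^-\kappa_n/n}(x)$ contains fewer than $k_n$ observations, and $U_{c^+\kappa_n/n}(x)$ contains more. Hence

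$$\frac{c^-\kappa_n}{k_n}L_n(c^-\kappa,x)\le m_n(x)\le\frac{c^+\kappa_n}{k_n}L_n(c^+\kappa,x).$$

Letting $c^\pm\to c$ gives $m_n(x)\to m(x)$ along the subsequence. Every subsequence contains such a subsequence, so the proof is complete. □

## 5 $L_1$- and $L_2$-consistency of regression estimates

For bounded $Y$, Theorems 2 and 3 and dominated convergence give $\int|m_n-m|^2d\mu\to0$ a.s. Under independence, $\mathbf EY^2<\infty$ is enough for suitable estimates (see Walk (2010, Theorem 6)). Under mixing without a rate, no moment condition can replace boundedness, whichever estimate is used. The proof is a diagonal construction in the spirit of Nobel (1999).

**Theorem 4.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $(m_n)$ be any sequence of measurable regression estimates for $d=1$. There is a strictly stationary $\beta$-mixing sequence with $Y\ge0$ and $\mathbf E\{Y^2+\varphi(Y)\}<\infty$ for which $\int|m_n-m|\,d\mu$ does not tend to $0$ in probability.*

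*Proof.* Set $c_l:=2^{-l-3}$ for $l\in\mathbb N$. Choose $0<a_l\le c_l/2$ with $\sum a_l(16^l+\varphi(4^l))<\infty$. Let the $Z_t^{(0)}$ be independent, equal to $(l,4^l)$ with probability $a_l$, and equal to $(0,0)$ otherwise.

Independently, take independent stationary Markov chains with states "on" and "off", called switches. Switch $l$ is on with probability $c_l$, and at each step it is redrawn from this law with probability $s_l>0$. For $L\le\infty$, set $Z_t^{(L)}:=(l,0)$ if $l$ is the first switch that is on at time $t$ and $l\le L$. Otherwise set $Z_t^{(L)}:=Z_t^{(0)}$.

All these sequences satisfy the moment condition. They are $\beta$-mixing, since subadditivity over independent sequences (Bradley (2005), Section 5) gives $\beta_n\le\sum_l2c_l(1-s_l)^n\to0$.

Suppose that $m_n$ is $L_1$-consistent in probability for all such sequences. We choose the $s_L$ recursively. For $Z^{(L-1)}$, the point $L$ is an atom of $\mu$ with regression value $4^L$. So there is $n_L>n_{L-1}$ (with $n_0:=0$) such that, for these data,

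$$P\big(m_{n_L}(L)>\tfrac344^L\big)\ge\tfrac34 .$$

Set $s_L:=1/n_L$.

The probability that some switch $l\ge L$ is on during $[1,n_L]$ is at most $\sum_{l\ge L}c_l(1+n_Ls_l)\le1/4$. Hence, for the data $Z^{(\infty)}$, the event $m_{n_L}(L)>\frac344^L$ has probability at least $1/2$. But $Z^{(\infty)}_0$ equals $(L,0)$ with probability at least $7c_L/8$, and equals $(L,4^L)$ with probability at most $c_L/2$. Thus $m(L)\le4^L/2$. With probability at least $1/2$, therefore,

$$\int|m_{n_L}-m|\,d\mu\ge\frac7{32}c_L4^L .$$

The right side tends to infinity, a contradiction. □

## 6 Recursive density estimates under mixing conditions

Relation (7) also applies to the recursive density estimates of Deheuvels and of Wolverton, Wagner and Yamato (see Devroye and Györfi (1985)),

$$f_n(x):=\frac{\sum_{t=1}^nK\left(\frac{x-X_t}{h_t}\right)}{\sum_{t=1}^nh_t^d},\qquad f_n^*(x):=\frac1n\sum_{t=1}^n\frac1{h_t^d}K\Big(\frac{x-X_t}{h_t}\Big).$$

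**Corollary 2.** *Let $(X_t)$ be strictly stationary and $\beta$-mixing with Lebesgue density $f$. Let $K$ be a boxed probability density, $h_n\downarrow0$ and $\sum h_n^d=\infty$. Then $f_n(x)\to f(x)$ a.s. mod $\mu$, and $\int|f_n-f|\,dx\to0$ a.s. If in addition $\sum_{t\le n}h_t^d=O(nh_n^d)$, the same holds for $f_n^*$.*

*Proof.* At Lebesgue points of $f$ we have $\mathbf EK((x-X)/h_t)=(f(x)+o(1))h_t^d$ and $p_t(x)=O(h_t^d)$. So (7) with $Y=1$ gives

$$\varepsilon_n:=\sum_{t\le n}\Big(K\Big(\frac{x-X_t}{h_t}\Big)-f(x)h_t^d\Big)=o\Big(\sum_{t\le n}h_t^d\Big)\quad a.s.\ \bmod\mu .$$

This is the pointwise assertion for $f_n$. By partial summation,

$$|f_n^*(x)-f(x)|\le\frac2{nh_n^d}\max_{t\le n}|\varepsilon_t|,$$

which tends to $0$ under the additional condition. Finally, $\int|f_n-f|\,dx=2\int(f-f_n)_+\,dx$ tends to $0$ a.s. by Fubini's theorem and dominated convergence, and likewise for $f_n^*$. □
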